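\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ecp}{e_{\mathrm{NCPD}}}
\newcommand{\etd}{e_{\mathrm{NTD}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}

\title{Nonnegative Tensors of Polylogarithmic Tucker Rank\\ with Nearly Maximal Nonnegative Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonnegative data can be approximated by a nonnegative tensor of low Tucker rank, or by a factorization whose factors are all nonnegative. This paper studies how much can be lost by the second choice. Fix an order $m\ge2$ and $\varepsilon\in(0,1)$. For all large $n$, a random construction gives a nonnegative $n\times\cdots\times n$ tensor whose Tucker rank is at most a power of $\log n$, and for which every nonnegative CP approximation with $R$ terms has squared relative Frobenius error at least $1-R/n^{m-1}-\varepsilon$. Up to $\varepsilon$, this is the error made by keeping $R$ fibers and discarding the rest. If $m\ge3$, the same tensor has no exact nonnegative Tucker decomposition with a core smaller than the tensor itself. We also show that Tucker rank $O(\log^2n)$ is enough to force $\Omega(n^{m-1})$ nonnegative CP terms for relative error below $1/100$. The exponent $2$ cannot be lowered, because every nonnegative matrix of rank $r$ is within relative error $\varepsilon$ of a sum of $\exp(O(\varepsilon^{-2}\sqrt r\log^2(2r)))$ nonnegative rank-one matrices.
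\end{abstract}

\section{Introduction}

Videos, hyperspectral images and tables of counts are multi-dimensional arrays with nonnegative entries. When such an array is compressed, one usually wants the result to be nonnegative as well. There are two ways to arrange this, and they lead to different models.

Recall that a Tucker decomposition of a tensor $\cX$ of order $m$ and size $n\times\cdots\times n$ has the form
\begin{equation}\label{tucker}
\cX=\mathcal S\times_1\mathbf P_1\times_2\cdots\times_m\mathbf P_m,\qquad
\mathcal S\in\R^{R_1\times\cdots\times R_m},\quad \mathbf P_k\in\R^{n\times R_k}.
\end{equation}
The least possible $R_k$ is the rank of the $k$-th unfolding $\mathbf X_k\in\R^{n\times n^{m-1}}$, whose columns are the mode-$k$ fibers of $\cX$. We say that $\cX$ has Tucker rank at most $r$ if all $m$ unfoldings have rank at most $r$.

The classical approach constrains the factors. Nonnegative Tucker decomposition (NTD) \cite{KC} requires $\mathcal S$ and all $\mathbf P_k$ in \eqref{tucker} to be nonnegative. Nonnegative CP decomposition (NCPD) \cite{WW} writes $\cX$ as a sum of outer products of nonnegative vectors. The least number of terms in such a sum is the nonnegative rank $\rank_+(\cX)$.

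In \cite{JNPS}, Jiang, Ng, Pan and Song constrained only the approximation. Their nonnegative low rank tensor (NLRT) model, which extends the matrix model of \cite{SN}, asks for a nonnegative $\cX$ of prescribed Tucker rank and allows factors of either sign. Further algorithms for it were studied in \cite{SMB,Bud}. In the experiments of \cite{JNPS}, NLRT was generally more accurate than NTD and NCPD solvers, and its error fell faster as the rank increased.

Experiments of this kind cannot tell whether the gap is due to the solvers or to the models, or how large it can become. We therefore ask the following question. Suppose that a nonnegative tensor has very small Tucker rank, so that NLRT represents it exactly. How large must an NTD or an NCPD be in order to approximate it?

\subsection{Outline and Contributions}

Throughout, $m\ge2$ is fixed, $n$ is large, and errors are relative errors in the Frobenius norm. In Section 2 we define the optimal errors of the two factorization models and give a random construction of tensors.

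In Section 3 we show that the gap can be essentially as large as the size of the tensor allows. For each $\varepsilon>0$ there is a tensor of Tucker rank $(\log n)^{O_{m,\varepsilon}(1)}$ for which no NCPD with $R$ terms improves by more than $\varepsilon$, in squared error, on keeping $R$ fibers. For $m\ge3$, every exact NTD of it needs a core of full size (Theorem \ref{main}). For comparison, the strongest earlier separation known to us is for exact factorizations of matrices, and has rank $n^{o(1)}$ against nonnegative rank $n^{1-o(1)}$ \cite{KSZ}.

In Section 4 we find the power of $\log n$ at which NCPD begins to need order $n^{m-1}$ terms. Tucker rank $O(\log^2n)$ can force this many terms for error below $1/100$ (Theorem \ref{square}). Tucker rank at most $(\log n)^{2-\gamma}$, with $\gamma>0$ fixed, always allows any fixed accuracy with $n^{m-2+o(1)}$ terms (Theorem \ref{upper} and Corollary \ref{threshold}). Section 5 lists the questions that remain open.

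\section{Nonnegative Low Rank Tensors and Their Factorizations}

We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product and $\|\cdot\|_F$ for its norm. Scalar functions of a tensor, and sums of a tensor and a scalar, are taken entrywise. The \emph{width} of a nonzero nonnegative vector $x$ is
\[
\omega(x)=\|x\|_1/\|x\|_\infty\ge1 .
\]
Note that $\omega(x\otimes y)=\omega(x)\omega(y)$ and $\|x\|_1\le\omega(x)\|x\|_2$.

\subsection{The Optimization Models}

For a nonzero nonnegative tensor $\cA$, let
\[
\ecp(\cA,R)=\inf_{\rank_+(\cX)\le R}\frac{\|\cA-\cX\|_F}{\|\cA\|_F}.
\]
Let $\etd(\cA,R)$ be the corresponding infimum over all NTDs with $R_1,\dots,R_m\le R$. A lower bound on these numbers applies to every algorithm. We first record what holds with no assumption on the Tucker rank.

\begin{lemma}\label{trivial}
For integers $0\le R\le n^{m-1}$ we have $\ecp(\cA,R)^2\le1-R/n^{m-1}$. For every $R$ we have $\etd(\cA,R)\ge\ecp(\cA,R^{m-1})$. Every exact NTD of $\cA$ satisfies $R_k\ge\rank_+(\mathbf A_k)$.
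\end{lemma}

\begin{proof}
For the first claim, keep the $R$ mode-1 fibers of largest norm. Each of them is a nonnegative rank-one tensor. For the second, split the core of an NTD into its mode-1 fibers. This gives an NCPD with $R_2\cdots R_m$ terms. For the third, unfolding an NTD expresses $\mathbf A_k$ as $\mathbf P_k$ times a nonnegative matrix.
\end{proof}

In particular, $\rank_+(\cA)\le n^{m-1}$. There is also always an exact NTD with core $\cA$ and identity factors.

Our bounds on the errors use a test tensor. The next lemma is the tensor form of the nonnegative nuclear norm bound of Fawzi and Parrilo \cite{FP}.

\begin{lemma}\label{dual}
Let $\kappa\ge0$, and suppose that $\langle\cW,\cZ\rangle\le\kappa\|\cZ\|_F$ for every nonnegative rank-one tensor $\cZ$. If $\rank_+(\cX)\le R$, then $\langle\cW,\cX\rangle\le\kappa\sqrt R\,\|\cX\|_F$.
\end{lemma}

\begin{proof}
Write $\cX=\sum_{l\le R}\cZ_l$. The terms are nonnegative, so $\sum_l\|\cZ_l\|_F^2\le\|\cX\|_F^2$. Now apply the Cauchy--Schwarz inequality.
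\end{proof}

\subsection{The Proposed Construction}

The construction has two integer parameters $K$ and $D$. Choose vectors $u^{(k)}_i\in\{\pm1\}^K$, for $1\le k\le m$ and $1\le i\le n$, independently and uniformly. Let $\xi$ denote a standard normal variable, and set
\begin{equation}\label{model}
\cG_{i_1\cdots i_m}=\frac1{\sqrt K}\sum_{a=1}^K\prod_{k=1}^m u^{(k)}_{i_k}(a),\qquad
\cA=F(\cG),\qquad F(x)=\frac{x^{2D}}{(\E\,\xi^{4D})^{1/2}}.
\end{equation}
The tensor $\cA$ is nonnegative. Expanding the power writes it as a sum of $K^{2D}$ real rank-one tensors, so its Tucker rank is at most $K^{2D}$.

Put $\nu_j=\E F(\xi)^j$ and $\delta=\nu_1$. Then $\nu_0=\nu_2=1$. Stirling's formula gives $\E\,\xi^{2j}\sim\sqrt2\,(2j/e)^j$. Hence, as $D\to\infty$,
\begin{equation}\label{moments}
\delta=O(2^{-D}),\qquad \delta^3\nu_3=O\big((3/4)^{3D}\big).
\end{equation}

\section{The Error Analysis}

For matrices, the gap between rank and nonnegative rank has been studied extensively since Yannakakis \cite{Yan} related it to extended formulations of polytopes. In \cite{FRT}, Fiorini, Rothvo{\ss} and Tiwary showed that an $n\times n$ matrix of rank three can have nonnegative rank $\Omega(\sqrt n)$. Shitov \cite{Shi} proved that rank three forces nonnegative rank $o(n)$. Fiorini et al.\ \cite{FMPTW} gave matrices of rank $O(\log^2n)$ and nonnegative rank at least $n^c$, and Kaibel and Weltge \cite{KW} obtained $c=\log_2(3/2)$. Answering a question of Hrube\v s \cite{Hru}, Kwan, Sauermann and Zhao \cite{KSZ} found matrices of rank $n^{o(1)}$ and nonnegative rank $n^{1-o(1)}$.

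The results just quoted concern exact factorizations. Moreover, a bound obtained by reshaping a tensor into a matrix cannot exceed $n^{\lfloor m/2\rfloor}$. Our main theorem reaches the order $n^{m-1}$ with the best constant, and it holds for approximations.

\begin{theorem}\label{main}
Let $m\ge2$ and $\varepsilon\in(0,1)$. There is $C=C(m,\varepsilon)$ such that, for all sufficiently large $n$, some nonzero nonnegative $n\times\cdots\times n$ tensor $\cA$ of order $m$ has Tucker rank at most $(\log n)^C$ and the following properties.
\begin{enumerate}
\item[(i)] For all integers $0\le R\le n^{m-1}$,
\[
1-\frac R{n^{m-1}}-\varepsilon\ \le\ \ecp(\cA,R)^2\ \le\ 1-\frac R{n^{m-1}}.
\]
In particular, $\rank_+(\cA)\ge(1-\varepsilon)n^{m-1}$.
\item[(ii)] For all integers $0\le R\le n$, $\ \etd(\cA,R)^2\ge1-(R/n)^{m-1}-\varepsilon$.
\item[(iii)] If $m\ge3$, then $\rank_+(\mathbf A_k)=n$ for every $k$. Hence every exact NTD of $\cA$ has $R_1,\dots,R_m\ge n$.
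\end{enumerate}
\end{theorem}

The idea is that a nonnegative rank-one tensor which is wide in two modes sees only the mean of $\cA$, and this mean is small. Any other rank-one tensor is concentrated on few fibers, and the centered fibers of $\cA$ are nearly orthogonal.

We fix the parameters as follows. Let $\theta=\varepsilon/100$. By \eqref{moments}, choose $D$ so that
\begin{equation}\label{choice}
\delta\le\theta,\qquad128\,\delta^3\nu_3\le\theta .
\end{equation}
With $L=\lceil\log n\rceil$, put
\[
M=L^{D+1},\quad h=L^{2D+1},\quad s=LMh^2,\quad K=s^{8m+4},\quad \mu=K^{-1/4}=s^{-2m-1}.
\]
Then $K^{2D}\le(\log n)^C$ for a suitable $C(m,\varepsilon)$. Let $\cA$ be given by \eqref{model}, and define
\[
\cB=\cA-\delta,\qquad \cW=\cB-\theta .
\]
In this section, implied constants may depend on $m$ and $\varepsilon$.

We need the hypercontractive inequality \cite[Theorem 9.21]{OD}: a real polynomial $S$ of degree at most $d$ in independent uniform signs satisfies $\|S\|_q\le(q-1)^{d/2}\|S\|_2$ for $q\ge2$.

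\begin{lemma}\label{random}
With probability $1-o(1)$, the following statements hold for every mode $k$.
\begin{enumerate}
\item[(P1)] All entries of $\cA$, $\cB$ and $\cW$ have absolute value at most $M$.
\item[(P2)] For any three columns $x,y,z$ of $\mathbf A_k$ with distinct indices, and any $\alpha,\beta,\gamma\in\{0,1,2,3\}$,
\[
\Big|\frac1n\sum_{i=1}^nx_i^\alpha y_i^\beta z_i^\gamma-\nu_\alpha\nu_\beta\nu_\gamma\Big|\le\mu .
\]
\item[(P3)] The average of any $h$ columns of $\mathbf B_k$ with distinct indices exceeds $\theta/2$ in at most $mh$ coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
By Hoeffding's inequality, all entries of $\cG$ are $O(\sqrt L)$ with probability $1-o(1)$. This gives (P1).

Fix $k$. For a column index $t=(i_j)_{j\ne k}$, let $\sigma_t\in\{\pm1\}^K$ be the coordinatewise product of the vectors $u^{(j)}_{i_j}$, $j\ne k$. Then
\[
(\mathbf G_k)_{it}=\langle u^{(k)}_i,\sigma_t\rangle/\sqrt K .
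\]
For $t\ne t'$, the coordinatewise product of $\sigma_t$ and $\sigma_{t'}$ is uniform on $\{\pm1\}^K$. So, with probability $1-o(1)$,
\[
|\langle\sigma_t,\sigma_{t'}\rangle|/K\le2\sqrt{mL/K}=o(\mu)\qquad\text{for all }t\ne t'.
\]
Condition on vectors in the other modes for which this holds. The rows of $\mathbf A_k$ are then independent.

Consider a mixed moment, of fixed total degree $d$, of the entries in one row of $\mathbf G_k$. Expand it in the coordinates of $u_i^{(k)}$, and replace these signs by independent standard normal variables. A term changes only if every coordinate occurs in it an even number of times and some coordinate occurs at least four times. There are $O(K^{d/2-1})$ such terms, so the moment changes by $O(1/K)$. After the replacement, the entries are jointly Gaussian with unit variances and with covariances $o(\mu)$. By Wick's formula, the moment is within $o(\mu)$ of its value for independent standard normal variables.

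It follows that each summand in (P2) has mean $\nu_\alpha\nu_\beta\nu_\gamma+o(\mu)$. The summands are independent and lie in $[0,K^{9D}]$. By Hoeffding's inequality, a given instance of (P2) fails with probability at most $2\exp(-n\mu^2/(2K^{18D}))$. There are only polynomially many instances.

For (P3), fix $h$ columns, and let $S$ be one coordinate of their average. It is a polynomial of degree at most $2D$ in the signs, and the moment estimate gives $\E S^2\le1/h+o(\mu)\le2/h$. Hypercontractivity with $q=2L$ yields
\[
\Pr(|S|>\theta/2)\le\Big(\frac2\theta(2L)^D\sqrt{2/h}\Big)^{2L}\le e^{-2L}\le n^{-2}.
\]
The probability that at least $mh$ coordinates exceed $\theta/2$ is therefore at most $n^{mh}n^{-2mh}$. A union bound over at most $n^{(m-1)h}$ sets of columns completes the proof.
\end{proof}

For the rest of the section we fix an outcome satisfying (P1)--(P3).

\begin{lemma}\label{wide}
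If $x\in\R^n_+$ and $y\in\R_+^{n^{m-1}}$ both have width at least $s$, then $x^T\mathbf W_ky\le0$.
\end{lemma}

\begin{proof}
Scale $x$ and $y$ to be probability vectors, so that their entries are at most $1/s$. Draw $h$ column indices independently from $y$, and let $\bar b$ be the average of these columns of $\mathbf B_k$. Then $\E\,x^T\bar b=x^T\mathbf B_ky$.

The indices are distinct except with probability at most $h^2/s$. When they are distinct, (P1) and (P3) give $x^T\bar b\le\theta/2+Mmh/s$. In all cases $x^T\bar b\le M$. Hence
\[
x^T\mathbf B_ky\le\theta/2+M(mh+h^2)/s\le\theta/2+(m+1)/L\le\theta .\qedhere
\]
\end{proof}

\begin{lemma}\label{oneterm}
Every nonnegative rank-one tensor $\cZ$ satisfies $\langle\cW,\cZ\rangle\le\sqrt{(1+\theta)n}\,\|\cZ\|_F$.
\end{lemma}

\begin{proof}
We may assume $\cZ\ne0$. Let $x$ be a factor of $\cZ$ of largest width, say in mode $k$, and let $y$ be the Kronecker product of the other factors. Then $\langle\cW,\cZ\rangle=x^T\mathbf W_ky$. If two factors have width at least $s$, Lemma \ref{wide} applies.

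Otherwise $\omega(y)\le s^{m-1}$. By (P2), each entry of $\mathbf B_k^T\mathbf B_k/n$ is within $4\mu$ of the corresponding entry of $(1-\delta^2)\mathbf I$. Thus
\[
\|\mathbf B_ky\|_2^2\le n\big(\|y\|_2^2+4\mu\|y\|_1^2\big)\le n(1+4\mu s^{2m})\|y\|_2^2\le(1+\theta)n\|y\|_2^2 .
\]
Finally, $x^T\mathbf W_ky\le x^T\mathbf B_ky\le\|x\|_2\|\mathbf B_ky\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) and (ii). Let $\cX\ne0$ have $\rank_+(\cX)\le R$, and put $\rho=R/n^{m-1}\le1$. Since $\cA=\cW+\delta+\theta$, Lemmas \ref{dual} and \ref{oneterm} give
\[
0\le\langle\cA,\cX\rangle\le\big(\sqrt{(1+\theta)\rho}+2\theta\big)n^{m/2}\|\cX\|_F\le\sqrt{\rho+7\theta}\;n^{m/2}\|\cX\|_F .
\]
By (P2), $\|\cA\|_F^2\ge(1-\mu)n^m$. Therefore
\[
\frac{\|\cA-\cX\|_F^2}{\|\cA\|_F^2}\ge1-\frac{\langle\cA,\cX\rangle^2}{\|\cA\|_F^2\|\cX\|_F^2}\ge1-\frac{\rho+7\theta}{1-\mu}\ge1-\rho-\varepsilon .
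\]
The case $\cX=0$ is trivial. The upper bound in (i), and statement (ii), now follow from Lemma \ref{trivial}.

(iii). By symmetry, take $k=1$. Let $a_i$, $b_i$ and $w_i$ be the rows of $\mathbf A_1$, $\mathbf B_1$ and $\mathbf W_1$. We regard them as functions of the column index, and write $\avg$ for the mean over the $n^{m-1}$ columns. Applying (P2) to mode-2 fibers and averaging over the remaining indices gives
\begin{equation}\label{rows}
\big|\avg(a_i^\alpha a_{i'}^\beta a_{i''}^\gamma)-\nu_\alpha\nu_\beta\nu_\gamma\big|\le\mu
\end{equation}
for distinct $i,i',i''$ and exponents at most $3$.

Suppose that $\mathbf A_1=\sum_{l=1}^Rx_ly_l^T$ with nonzero nonnegative terms. Scale each term so that $\|x_l\|_\infty=1$, and choose $i(l)$ with $x_l(i(l))=1$. Then $y_l\le a_{i(l)}$ entrywise. Call $l$ \emph{heavy} if $\avg(y_la_{i(l)})\ge1/4$, and \emph{light} otherwise. Let $I$ be the set of rows that are not of the form $i(l)$ with $l$ heavy. There are at least $n-|I|$ heavy terms, so it suffices to find $|I|$ light ones.

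We first show that heavy terms contribute little to the rows in $I$. For heavy $l$,
\[
\tfrac1{16}\le\avg(y_l)\avg(y_la_{i(l)}^2)\le\avg(y_l)\avg(a_{i(l)}^3)\le2\nu_3\avg(y_l).
\]
Since $\sum_lx_l(i)\avg(y_l)=\avg(a_i)\le2\delta$, we get $\sum_{l\text{ heavy}}x_l(i)\le64\delta\nu_3$. If $i\in I$ and $l$ is heavy, then $i\ne i(l)$, so $\avg(y_la_i)\le\avg(a_{i(l)}a_i)\le2\delta^2$. By \eqref{choice}, the heavy terms contribute at most $\theta$ to
\[
\sum_lx_l(i)\avg(y_la_i)=\avg(a_i^2)\ge1-\mu .
\]
Consequently, for every $i\in I$,
\begin{equation}\label{demand}
\sum_{l\text{ light}}x_l(i)\avg(y_lw_i)\ge1-\mu-\theta-2\delta(\delta+\theta)\ge0.9 .
\end{equation}

Next we show that every light $l$ satisfies
\begin{equation}\label{supply}
\sum_{i\in I}x_l(i)\avg(y_lw_i)\le0.6 .
\end{equation}
The row $i(l)$, if it belongs to $I$, contributes at most $1/4$. Let $c\in[0,1]^n$ agree with $x_l$ on $I\setminus\{i(l)\}$ and vanish elsewhere. We may assume $c\ne0$. With $S=\sum_ic_ib_i$, the other rows contribute
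\[
Q=\avg\big(y_l\,(S-\theta\|c\|_1)\big)=n^{1-m}\,c^T\mathbf W_1y_l .
\]
There are two cases.

(a) Suppose that $\|c\|_1\le s$. We use $0\le y_l\le a_{i(l)}$, the inequality $S-\tau\le S^2/(4\tau)$ for $\tau>0$, and \eqref{rows}. Since $\|c\|_2^2\le\|c\|_1$, they give
\[
Q\le\frac{\avg(a_{i(l)}S^2)}{4\theta\|c\|_1}\le\frac{\delta\|c\|_2^2+4\mu\|c\|_1^2}{4\theta\|c\|_1}\le\frac{\delta+4\mu s}{4\theta}\le\frac14+o(1).
\]

(b) Suppose that $\|c\|_1>s$, so that $\omega(c)>s$. If $\omega(y_l)\ge s$, then $Q\le0$ by Lemma \ref{wide}. Otherwise $\|y_l\|_1\le sM$, and $Q\le n^{2-m}sM^2=o(1)$ because $m\ge3$.

This proves \eqref{supply}. Summing \eqref{demand} over $I$ shows that there are at least $1.5|I|$ light terms. Hence $R\ge n$. Since $\mathbf A_1$ has $n$ rows, $\rank_+(\mathbf A_1)=n$. The statement on NTD follows from Lemma \ref{trivial}.
\end{proof}

Part (iii) also has a geometric consequence. It strengthens the result of \cite{KSZ} that a polytope of dimension $n^{o(1)}$ with at most $n$ vertices can have extension complexity $n^{1-o(1)}$.

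\begin{corollary}
For all large $n$ there is a polytope with $n$ vertices and dimension $(\log n)^{O(1)}$ that is not an affine image of any polytope with fewer than $n$ facets.
\end{corollary}

\begin{proof}
Take $m=3$ and $\varepsilon=1/2$. Let $P$ be the convex hull of the rows of $\mathbf A_1$, so that $1\le\dim P\le\rank(\mathbf A_1)$. The entries of $\mathbf A_1$ are the slacks of these points in the coordinate inequalities, which are valid on $P$. If $P$ is an image of a polytope with $R$ facets, every such slack matrix has nonnegative rank at most $R$ by Yannakakis' theorem \cite{Yan,FMPTW}. Thus $R\ge n$. A polytope with $v$ vertices is an image of a simplex with $v$ facets, so $P$ has exactly $n$ vertices.
\end{proof}

\section{The Rank Threshold}

The exponent $C$ in Theorem \ref{main} is large. In this section we give up the sharp constant in front of $n^{m-1}$ and find the best exponent for NCPD.

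\subsection{Tensors of Rank $O(\log^2n)$}

\begin{theorem}\label{square}
For each $m\ge2$ there are $C,c>0$ such that, for all sufficiently large $n$, some nonzero nonnegative $n\times\cdots\times n$ tensor $\cA$ of order $m$ has Tucker rank at most $C\log^2n$ and satisfies
\[
\ecp(\cA,R)\ge\tfrac1{100}\ \text{ for }R\le cn^{m-1},\qquad
\etd(\cA,R)\ge\tfrac1{100}\ \text{ for }R\le cn .
\]
\end{theorem}

We use \eqref{model} with $D=1$ and $K=O(\log n)$. At this dimension a wide rank-one tensor can shift the distribution of the entries of $\cG$, but it cannot concentrate it. This phenomenon underlies the Gap-Hamming lower bound of Chakrabarti and Regev \cite{CR}, and Rao and Yehudayoff \cite{RY} studied it through characteristic functions. Our test function is
\[
\psi(x)=-\cos(2x).
\]

We need Beckner's inequality \cite{Bec} in the following form. Let $u,v$ be independent and uniform on $\{\pm1\}^K$, and let $1<p\le2$. For all functions $f_1,f_2$ on $\{\pm1\}^K$,
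\begin{equation}\label{beckner}
\Big|\E\,f_1(u)f_2(v)\prod_{a=1}^K\big(1+\mathrm i\sqrt{p-1}\,u(a)v(a)\big)\Big|\le\|f_1\|_p\|f_2\|_p ,
\end{equation}
where the norms refer to the uniform probability measure.

For a random variable $X$ with values in $\{\pm1\}^d$, write $\Delta(X)=d\log2-H(X)$, where $H$ is the Shannon entropy. Define $\Delta(X\mid Y)$ in the same way from the conditional entropy.

\begin{lemma}\label{product}
There is an absolute constant $C_0$ such that, for large $K$, any independent random vectors $u,v\in\{\pm1\}^K$ satisfy
\[
\E\,\psi\big(\langle u,v\rangle/\sqrt K\big)\le0.15+C_0\big(\Delta(u)+\Delta(v)\big)/K .
\]
\end{lemma}

\begin{proof}
Let $\eta>0$ be a small constant and put $C_0=1/\eta$. Since $\psi\le1$, we may assume $\Delta(u),\Delta(v)\le\eta K$.

Let $f$ be the density of $u$ with respect to the uniform measure. Then $\E(\log f(u))_+\le\Delta(u)+1/e\le2\eta K$, so $f(u)>e^{\sqrt\eta K}$ with probability at most $2\sqrt\eta$. Let $f_1$ be obtained from $f$ by setting these large values to zero. Then $\|f_1\|_p\le e^{(p-1)\sqrt\eta K}$. Define $f_2$ from $v$ in the same way.

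With $\tau=2/\sqrt K$ we have
\[
e^{\mathrm i\tau\langle u,v\rangle}=(\cos\tau)^K\prod_a\big(1+\mathrm i\tan\tau\;u(a)v(a)\big).
\]
Apply \eqref{beckner} with $p=1+\tan^2\tau$. The expectation in the lemma is at most
\[
(\cos\tau)^Ke^{2\sqrt\eta K\tan^2\tau}+4\sqrt\eta=e^{-2+8\sqrt\eta}+4\sqrt\eta+o(1).
\]
Since $e^{-2}<0.14$, this is below $0.15$ when $\eta$ is small enough.
\end{proof}

The next proof reduces correlation by conditioning, as in Raghavendra and Tan \cite{RT}.

\begin{lemma}\label{deviation}
There is an absolute constant $c_1>0$ with the following property. Let $K$ be large, let $1\le t\le K$, and let $u_1,\dots,u_t,v_1,\dots,v_K$ be independent and uniform on $\{\pm1\}^K$. Then
\[
\Pr\Big(\frac1{tK}\sum_{i,j}\psi\big(\langle u_i,v_j\rangle/\sqrt K\big)\ge0.2\Big)\le e^{-2c_1tK}.
\]
\end{lemma}

\begin{proof}
Suppose that the event has positive probability $e^{-\zeta tK}$, and condition on it. Write $u=(u_i)$ and $v=(v_j)$. The chain rule gives $\Delta(v)+\Delta(u\mid v)=\zeta tK$. Hence
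\[
\sum_i\Delta(u_i\mid v)\le\zeta tK,\qquad\sum_j\Delta(v_j\mid v_{<j})\le\zeta tK\le\zeta K^2 .
\]
For each $i$ we also have $\Delta(u_i\mid v_{<j})\le\Delta(u_i\mid v)$, and the mutual informations satisfy
\[
\sum_jI(u_i;v_j\mid v_{<j})=I(u_i;v)\le\Delta(u_i\mid v).
\]
So, on average over $(i,j)$, both $\Delta(u_i\mid v_{<j})$ and $\Delta(v_j\mid v_{<j})$ are at most $\zeta K$, and $I(u_i;v_j\mid v_{<j})$ is at most $\zeta$.

Given $v_{<j}$, replace the joint law of $(u_i,v_j)$ by the product of its marginals. By the inequalities of Pinsker and Jensen, this changes the average expectation of $\psi$ by at most $\sqrt{2\zeta}$. Lemma \ref{product} now gives
\[
0.2\le0.15+2C_0\zeta+\sqrt{2\zeta}.
\]
Thus $\zeta$ is at least a positive absolute constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{square}]
Let $K=\lceil(m+1)c_1^{-1}\log n\rceil$. With $\cG$ as in \eqref{model}, set
\[
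\cA=\cG^2,\qquad\cW=\psi(\cG)-0.35 .
\]
The Tucker rank of $\cA$ is at most $K^2$.

The moments of an entry of $\cG$ are bounded uniformly in $K$, and entries whose indices differ in every mode are independent. By Chebyshev's inequality and the central limit theorem, $n^{-m}\|\cA\|_F^2\to3$ and
\[
n^{-m}\langle\cW,\cA\rangle\to\E\,\xi^2\psi(\xi)-0.35=3e^{-2}-0.35>0.05
\]
in probability. So, with probability $1-o(1)$,
\begin{equation}\label{lln}
\|\cA\|_F\le1.8\,n^{m/2},\qquad\langle\cW,\cA\rangle\ge0.05\,n^m .
\end{equation}

The first task is to control the two-dimensional slices of $\psi(\cG)$. Each slice $\Psi$, in either orientation, has entries $\psi(\langle u_i,v_j\rangle/\sqrt K)$ with independent uniform sign vectors $u_i,v_j$. For a set $S$ of $t$ rows, $1\le t\le K$, let $\beta(S)$ be the number of columns whose mean over $S$ is at least $0.2$. Lemma \ref{deviation} gives
\[
\E\binom{\beta(S)}K\le\binom nKe^{-2c_1tK}.
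\]
For $\beta\ge K$ we have $\binom\beta K/\binom nK\ge((\beta-K)/n)^K$. By Markov's inequality,
\begin{equation}\label{bad}
\beta(S)\le K+ne^{-c_1t}
\end{equation}
except with probability at most $e^{-c_1tK}\le n^{-(m+1)t}$. There are at most $n^t$ sets $S$ of size $t$, and at most $m^2n^{m-2}$ oriented slices. We may therefore fix an outcome for which \eqref{lln} holds and \eqref{bad} holds for all slices and all $S$.

Let $x$ be a probability vector of width $\omega$, and put $J=\{j:(\Psi^Tx)_j\ge0.3\}$. Draw $t=\min(K,\lceil\sqrt\omega/4\rceil)$ rows independently from $x$. A repetition occurs with probability at most $\binom t2/\omega\le1/16$. For $j\in J$, the sample mean of column $j$ is at most $1$ and has expectation at least $0.3$. It is therefore at least $0.2$ with probability at least $1/8$. Comparing with \eqref{bad}, we get
\begin{equation}\label{J}
|J|\le16\,(K+ne^{-c_1t}).
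\end{equation}
Moreover, every probability vector $y$ satisfies
\begin{equation}\label{slice}
x^T(\Psi-0.35)\,y\le\sum_{j\in J}y_j-0.05 .
\end{equation}

Now let $\cZ$ be an outer product of probability vectors. Let $y$ be its widest factor, let $x$ be the next widest, and put $\omega=\omega(x)$. Then $\langle\cW,\cZ\rangle$ is an average, over slices, of the left side of \eqref{slice}. We consider two cases.

(a) If $\omega\ge16K^2$, then $t=K$ and $|J|\le32K$. Hence $\sum_{j\in J}y_j\le2/K$, and $\langle\cW,\cZ\rangle\le0$.

(b) If $\omega<16K^2$, we use $\sum_{j\in J}y_j\le|J|^{1/2}\|y\|_2$ and $\|\cZ\|_F\ge\omega^{1-m}\|y\|_2$. By \eqref{J},
\[
\frac{\langle\cW,\cZ\rangle}{\|\cZ\|_F}\le4\,\omega^{m-1}\big(K+ne^{-c_1\sqrt\omega/4}\big)^{1/2}\le C_1\sqrt n
\]
for a constant $C_1=C_1(m)$.

Thus Lemma \ref{dual} applies with $\kappa=C_1\sqrt n$. Suppose that $\rank_+(\cX)\le R$ and $\|\cA-\cX\|_F\le\|\cA\|_F/100$. Since $\|\cW\|_F\le1.35\,n^{m/2}$, \eqref{lln} gives $\langle\cW,\cX\rangle\ge0.02\,n^m$ and $\|\cX\|_F\le2n^{m/2}$. Hence $R\ge(100C_1)^{-2}n^{m-1}$. This proves the claim for NCPD with any positive $c<\min(1,(100C_1)^{-2})$. The claim for NTD follows from Lemma \ref{trivial}.
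\end{proof}

\subsection{Compression Below the Threshold}

In \cite{Lov}, Lovett proved that a Boolean matrix of rank $r$ can be partitioned into $\exp(O(\sqrt r\log r))$ constant rectangles. Rothvo{\ss} \cite{Rot} gave a proof by Gaussian rounding. The following theorem gives an approximate factorization of simil size for arbitrary nonnegative real entries.

\begin{theorem}\label{upper}
There is an absolute constant $C$ such that, for every nonnegative matrix $\mathbf A$ of rank $r\ge1$ and every $\varepsilon\in(0,1)$, some nonnegative matrix $\mathbf X$ satisfies
\[
\|\mathbf A-\mathbf X\|_F\le\varepsilon\|\mathbf A\|_F,\qquad
\rank_+(\mathbf X)\le\exp\big(C\varepsilon^{-2}\sqrt r\log^2(2r)\big).
\]
\end{theorem}

Three classical facts are used. Let $g$ and $g_\rho$ be jointly Gaussian standard vectors in $\R^r$ with $\E\,gg_\rho^T=\rho\mathbf I$.
\begin{enumerate}
\item[(F1)] Let $\Phi_1,\Phi_2:\R^r\to\R^r$ be smooth and bounded, with bounded Jacobians $\Phi_1',\Phi_2'$. The Hermite expansion gives $\E\langle\Phi_1(g),\Phi_2(g_\rho)\rangle=\sum_{k\ge0}\alpha_k\rho^k$ with $\sum_k|\alpha_k|\le\|\Phi_1\|_{L^2}\|\Phi_2\|_{L^2}$. For $|\rho|<1$, the derivative of this function is $\E\tr\big(\Phi_1'(g)\Phi_2'(g_\rho)^T\big)$.
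\item[(F2)] If $f$ is $\ell$-Lipschitz, then $\E e^{2f(g)}\le e^{2\E f(g)+2\ell^2}$ (Gaussian concentration).
\item[(F3)] If a polynomial $P$ of degree at most $d$ satisfies $|P|\le b$ on an interval of length $\ell$, then $|P'|\le2d^2b/\ell$ on that interval (A.~A.~Markov's inequality).
\end{enumerate}
The coupling in the proof is the one used in entropic optimal transport. The truncation of the Hermite series follows Pisier's estimate of the Gaussian projection \cite{Pis}, and the discretization is rejection sampling as in \cite{HJMR}. The key point is that this coupling makes the correlation function monotone. That replaces any upper bound on the entries.

\begin{proof}[Proof of Theorem \ref{upper}]
Delete zero rows and columns, and scale so that $\|\mathbf A\|_F=1$. Let $\mathbf A=\mathbf U\Sigma\mathbf V^T$ be the compact singular value decomposition, and put $N=\tr\Sigma\in[1,\sqrt r]$. Write the rows of $\mathbf U\Sigma^{1/2}$ and $\mathbf V\Sigma^{1/2}$ as $\sqrt{p_i}\,u_i$ and $\sqrt{q_j}\,v_j$, where $\|u_i\|_2^2=\|v_j\|_2^2=N$. Then $p$ and $q$ are positive probability vectors, and
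\[
f_{ij}:=\langle u_i,v_j\rangle=\frac{A_{ij}}{\sqrt{p_iq_j}}\ge0,\qquad\sum_{i,j}p_iq_jf_{ij}^2=1 .
\]
It suffices to approximate $f$ within $\varepsilon$ in $L^2(p\otimes q)$ by a matrix of small nonnegative rank. Put $d=\lceil\log_2(2N)\rceil$ and $\lambda=\sqrt{128}\,d/\varepsilon$.

\emph{Step 1: a Gaussian coupling.} For $x\in\R^r$ and a real vector $b$, let
\[
\pi_i(x)=\frac{e^{\lambda\langle u_i,x\rangle+b_i}}{\sum_le^{\lambda\langle u_l,x\rangle+b_l}} .
\]
We can choose $b$ so that $\E\,\pi_i(g)=p_i$ for all $i$. Indeed, consider
\[
b\mapsto\E\log\sum_le^{\lambda\langle u_l,g\rangle+b_l}-\sum_lp_lb_l .
\]
This function is unchanged when a constant is added to $b$, and it is at least $\max_lb_l-\sum_lp_lb_l$. It therefore attains its minimum, and there its gradient vanishes.

Let $\bar u(x)$ and $\mathbf C_u(x)$ be the mean and covariance of the vectors $u_i$ under the weights $\pi_i(x)$. Then $\|\bar u(x)\|_2\le\sqrt N$, and the Jacobian of $\bar u$ is $\lambda\mathbf C_u$. Define $\bar v$ and $\mathbf C_v$ from the vectors $v_j$ and from $q$ in the same way.

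\emph{Step 2: the residual is small.} Set
\[
\varphi(\rho)=\E\langle\bar u(g),\bar v(g_\rho)\rangle .
\]
This is an average of entries of $f$, so $\varphi\ge0$. Also $\varphi(0)=\sum p_iq_jf_{ij}\le1$. Covariance matrices are positive semidefinite, so (F1) gives
\[
\varphi'(\rho)=\lambda^2\,\E\tr\big(\mathbf C_u(g)\mathbf C_v(g_\rho)\big)\ge0 .
\]
Hence $0\le\varphi\le1$ on $[-1/2,0]$. By (F1), the Taylor polynomial of $\varphi$ of degree $d$ differs from $\varphi$ on this interval by at most $N2^{-d}\le1$. Then (F3) gives $\varphi'(0)\le8d^2$.

Draw $g$, and then draw $i$ with probabilities $\pi_i(g)$. Independently, draw $g'$ and $j$ in the same way for the columns. The pair $(i,j)$ has law $p\otimes q$, and
\begin{equation}\label{residual}
\E\langle u_i-\bar u(g),\,v_j-\bar v(g')\rangle^2=\tr\big(\E\mathbf C_u\;\E\mathbf C_v\big)=\frac{\varphi'(0)}{\lambda^2}\le\frac{\varepsilon^2}{16}.
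\end{equation}

\emph{Step 3: finitely many centers.} Given $i$, the vector $g$ has density $k_i=\pi_i/p_i$ with respect to the Gaussian measure. The gradient of $\log k_i$ is $\lambda(u_i-\bar u)$, which has norm at most $2\lambda\sqrt N$. Under the Gaussian measure, Jensen's inequality gives $\E\log k_i\le0$. By (F2),
\[
\E k_i^2\le\Lambda:=e^{8\lambda^2N}.
\]
Since $\min(k,\Lambda)\ge k-k^2/(4\Lambda)$, it follows that $\E\min(k_i,\Lambda)\ge3/4$.

Draw $T=\lceil2\Lambda\log(256N^2/\varepsilon^2)\rceil$ independent standard Gaussian vectors $g_1,\dots,g_T$. Row $i$ accepts each $g_l$, independently, with probability $\min(k_i(g_l),\Lambda)/\Lambda$. Put $\hat u_i=\bar u(g_l)$ for the first accepted $g_l$, and put $\hat u_i=\bar u(g_1)$ if none is accepted. The second case has probability at most $e^{-T/(2\Lambda)}$. Given that some vector is accepted, the first one has density
\[
\frac{\min(k_i,\Lambda)}{\E\min(k_i,\Lambda)}\le\frac43\,k_i .
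\]
Construct $\hat v_j$ independently in the same way, and let $E_{ij}=\langle u_i-\hat u_i,v_j-\hat v_j\rangle$. Since $|E_{ij}|\le4N$, \eqref{residual} gives
\[
\E\sum_{i,j}p_iq_jE_{ij}^2\le\frac{16}9\cdot\frac{\varepsilon^2}{16}+32N^2e^{-T/(2\Lambda)}\le\frac{\varepsilon^2}4 .
\]
Fix an outcome with $\|E\|_{L^2(p\otimes q)}\le\varepsilon/2$.

\emph{Step 4: a nonnegative factorization.} The centers divide the matrix into at most $T^2$ blocks. On a block with centers $\hat u$ and $\hat v$,
\[
f_{ij}-E_{ij}=\langle u_i,\hat v\rangle+\langle\hat u,v_j-\hat v\rangle .
\]
The first summand depends only on $i$ and lies in $[-N,N]$. The second depends only on $j$. Round the first summand to a nearest multiple of $\varepsilon$, and take the positive part of the resulting sum.

Rounding adds at most $\varepsilon/2$ to the error. Taking the positive part does not increase the error, because $f\ge0$. The total error is thus at most $\varepsilon$. Each block is now nonnegative and has at most $2N/\varepsilon+2$ distinct rows. So the whole matrix has nonnegative rank at most
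\[
T^2(2N/\varepsilon+2)\le\exp\big(C\varepsilon^{-2}N\log^2(2N)\big).
\]
Since $N\le\sqrt r$, the theorem follows.
\end{proof}

\begin{corollary}\label{threshold}
Fix $m\ge2$, $\gamma>0$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] Every nonzero nonnegative $n\times\cdots\times n$ tensor of order $m$ and Tucker rank at most $(\log n)^{2-\gamma}$ has an NCPD approximation with relative error at most $\varepsilon$ and at most $n^{m-2+o(1)}$ terms. So the exponent $2$ in the NCPD statement of Theorem \ref{square} is optimal.
\item[(ii)] Let $\varepsilon<1/100$. Let $R_\varepsilon(r)$ be the least number of nonnegative rank-one terms that suffices to approximate every nonnegative matrix of rank at most $r$ within relative error $\varepsilon$. Then, for large $r$,
\[
c\sqrt r\ \le\ \log R_\varepsilon(r)\ \le\ C\varepsilon^{-2}\sqrt r\log^2(2r),
\]
where $c,C>0$ are absolute constants.
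\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem \ref{upper} to each nonzero slice obtained by fixing the last $m-2$ indices. There are at most $n^{m-2}$ such slices, and each has rank at most $(\log n)^{2-\gamma}$. For (ii), combine Theorem \ref{upper} with Theorem \ref{square} for $m=2$, taking $n$ to be the largest integer for which the rank bound there is at most $r$.
\end{proof}

For NTD, a simple covering argument gives a weaker converse. Suppose that $\cA$ has Tucker rank at most $r$. Group the nonzero rows of $\mathbf A_k$ by their directions, using an $(\varepsilon/\sqrt m)$-net of the unit sphere of the row space. For each group, form the vector of row norms supported on that group, and normalize it. These vectors are the columns of a nonnegative matrix $\mathbf P_k$ with
\[
\mathbf P_k^T\mathbf P_k=\mathbf I,\qquad\|\mathbf A_k-\mathbf P_k\mathbf P_k^T\mathbf A_k\|_F\le\frac{\varepsilon}{\sqrt m}\|\cA\|_F .
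\]
Projecting in all modes gives an NTD with core $\cA\times_1\mathbf P_1^T\cdots\times_m\mathbf P_m^T$. Its squared error is at most the sum of the $m$ squared errors above. Hence $\etd(\cA,R)\le\varepsilon$ for some $R\le(3\sqrt m/\varepsilon)^r$. The NTD statement of Theorem \ref{square} therefore requires Tucker rank $\Omega(\log n)$.

\section{Conclusion}

For tensors of fixed order and large size, constraining the factors instead of the approximation can remove almost all of the benefit of low rank. There are tensors that NLRT represents exactly with polylogarithmic Tucker rank, while the optimal NCPD is essentially no better than storing fibers. For order at least three, their exact NTDs need a core of full size. For small fixed errors, NCPD can need order $n^{m-1}$ terms at Tucker rank $O(\log^2n)$, and at no smaller power of $\log n$.

These are worst-case results for a random construction, and they make no claim about particular image data. Two questions are left open. For approximate NTD with $m\ge3$, we have only placed the threshold between the orders $\log n$ and $\log^2n$. For exact factorizations, Theorem \ref{upper} gives no bound, and we have not determined the largest nonnegative ranks when the Tucker rank is bounded independently of $n$.

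\end{document}
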